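# Double Negative Control Adjustment for Non-Categorical Confounding: An Exact Bias Formula, Sharp Bounds and a Specification Test under Total Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Two categorical negative controls identify the average treatment effect under a rank condition which requires the unmeasured confounder to have no more categories than either control. We determine what the adjustment delivers when the confounder has more categories, or is continuous. Our basic assumption is a sign condition that we call concordance. It holds for a scalar confounder whenever both controls follow strictly totally positive models, such as proportional odds models. Under concordance, the adjustment is an average of exact adjustments for categorical confounders, and its bias is a covariance under the same average. This gives the best possible bounding factor for the bias in terms of two heterogeneity parameters, and sign conditions under which two coarsenings of the controls bracket the truth. When the treatment and the negative control exposure are jointly totally positive and the outcome is binary, we find the exact identified set under any open convex restriction on the categorical adjustments. Finally, under concordance and standard nuisance rate conditions, one spare level in each control makes the assumed number of confounder categories testable by a doubly robust statistic. Given a bound on the categorical adjustments, the same statistic yields a confidence interval that remains valid under continuous confounding and has root-$n$ length when the assumed number is correct.

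## 1 Introduction

Negative controls are variables that share the confounding of a study but are excluded from the causal relation of interest. They have long served to detect bias (Lipsitch et al., 2010). Kuroki and Pearl (2014) and Miao et al. (2018) showed that a pair of them can also remove it. Shi et al. (2020) developed this into a semiparametric method for a categorical negative control exposure $Z$ and a categorical negative control outcome $W$. The method needs the unmeasured confounder $U$ to have at most as many levels as each control.

Negative controls drawn from medical codes are indeed categorical, but the confounder seldom is. In the vaccine study of Shi et al. (2020), two binary diagnoses stand in for health-seeking behavior, and the authors name continuous confounding as a topic for further research. An analyst in their position needs to know whether the adjustment moves toward the truth, how far from it the result can be, and whether the data can reveal that there are too few levels.

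Work on continuous confounding mostly requires rich proxies, through completeness conditions and the existence of bridge functions (Miao et al., 2018; Cui et al., 2024). Completeness is not testable in general (Canay et al., 2013). Recent methods retain exact bridge functions (Wang et al., 2026), retain a categorical confounder (Saha et al., 2026), or give other sufficient conditions for point identification (Jung, 2026). Vlassis et al. (2020) exhibit models with many confounder levels in which the categorical formula remains exact, and Deaner (2021) learns the number of confounders from ranks in linear models. Three lines of work are closest to ours. Cobzaru et al. (2022) compute the bias from incomplete proxies in linear structural models. Ghassami et al. (2023) obtain bounds without completeness, assuming that bridge functions exist. Ogburn and VanderWeele (2013) use monotonicity to sign the bias left after stratifying on one proxy.

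In this paper we keep the controls categorical, place no upper limit on the number of confounder levels, and do not assume that a bridge function exists for $U$. We assume instead that the two controls order the confounder consistently. This condition, concordance, plays a role similar to that of monotonicity for instrumental variables (Imbens and Angrist, 1994). We obtain four results.

1. With $k$-level concordant controls, the fitted bridge functions are averages of the exact bridge functions of $k$-point subpopulations. The bias is a covariance between these local bridges (Theorem 1).
2. If the local bridges have limited heterogeneity, the true correction equals the estimated correction up to an explicit factor. The factor cannot be improved for any $k$ (Theorem 2).
3. If the pair $(Z,A)$, with $A$ the treatment, and the control $W$ are each strictly totally positive in $U$, we find the exact identified set for a binary outcome. This covers every strictly positive observed law and every open convex restriction on the local outcome bridges (Theorem 3).
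4. With one spare level in each of two concordant controls, a single smooth functional vanishes exactly when the assumed number of categories is correct. Given a bound on the local bridges, it also bounds the bias (Theorem 4).

Our tools are classical. We use the theory of total positivity (Karlin, 1968) and an inequality of Karamata (1948). In the special case where the two controls span the same functions of $U$, the identities of Theorem 1 reduce to the random interpolation formulas of Ermakov and Zolotukhin (1960); see also Dereziński and Warmuth (2018).

Section 2 sets up the problem and gives the bias formula. Section 3 treats the direction and size of the bias, Section 4 the sharp bounds, and Section 5 inference with covariates. Section 6 contains two illustrations and Section 7 concludes. Proofs are in the Appendix.

## 2 Identification and a representation of the bias

Let $A$ be a binary treatment, $Y(a)\in[0,1]$ the counterfactual outcomes, and $X$ the measured covariates. The average treatment effect (ATE) is $\Delta=E[Y(1)-Y(0)]$. The controls take values $Z\in\{1,\dots,J\}$ and $W\in\{1,\dots,k\}$ with $k\ge2$. Except in Section 4 we take $J=k$. The confounder $U$ takes values in a Borel subset of a Euclidean space. We keep the causal assumptions of Shi et al. (2020).

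**Assumption 1.** $Z$ does not affect $Y$ when $A$ is held fixed, and neither $A$ nor $Z$ affects $W$. Moreover $Y=Y(A)$, every value of $(Z,A)$ has positive probability given $X$, and $(Z,A)\perp\!\!\!\perp (Y(a),W)\mid (U,X)$ for $a=0,1$.

Until Section 5 we work within a stratum $X=x$ and an arm $a$, and suppress both. Let $\nu$ be the law of $U$, and define
$$
f_z(u)=P(Z=z,A=a\mid U=u),\quad g_w(u)=P(W=w\mid U=u),\quad m(u)=E[Y(a)\mid U=u].
$$
The target is $\theta=\int m\,d\nu$. The data determine
$$
K=\int fg^{\top}d\nu,\qquad b=\int fm\,d\nu,\qquad c=\int g\,d\nu ,
$$
because $K_{zw}=P(Z=z,W=w,A=a)$, $b_z=E[Y\mathbb 1(Z=z,A=a)]$ and $c_w=P(W=w)$. When $K$ is invertible, put
$$
h=K^{-1}b,\qquad q=K^{-\top}c,\qquad \psi=c^{\top}K^{-1}b .
$$
These are the fitted outcome bridge, the fitted treatment bridge, and the double negative control functional. If $U$ has $k$ levels, then $\psi=\theta$ (Miao et al., 2018; Shi et al., 2020).

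**Remark 1.** Under Assumption 1 alone, one additional level is very damaging. Put all units with $(Z,A)=(z,1-a)$ into a new class of $U$. Assumption 1 still holds, and $Y(a)$ can be changed freely in that class. Hence $\theta$ can range over an interval of length $P(Z=z,A=1-a)$. In the vaccine study, the largest such cell holds more than 57% of the sample.

### 2.1 Concordant negative controls

For a tuple $S=(u_1,\dots,u_k)$, let $F_S$ and $G_S$ be the $k\times k$ matrices with columns $f(u_r)$ and $g(u_r)$. Let $m_S=(m(u_1),\dots,m(u_k))^\top$.

**Assumption 2 (Concordance).** $U$ is not concentrated on fewer than $k$ points, and $\det F_S\det G_S$ has the same strict sign for all tuples $S$ of distinct points.

If $U$ has exactly $k$ levels, this says only that $K$ is invertible, which is Assumption 4′ of Shi et al. (2020). For binary controls it says that $P(Z=2\mid U,A=a)$ and $P(W=2\mid U)$ rank the values of $U$ in the same order, or in opposite orders.

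A kernel $L(s,u)$ on ordered sets is *strictly totally positive of order $k$*, written $\mathrm{STP}_k$, if all its minors of size at most $k$ with increasing arguments are positive. The kernel $e^{su}$ has this property, as do the normal and logistic location kernels. The property survives positive rescaling in either argument and merging of adjacent levels (Karlin, 1968). It therefore holds for ordered probit models, proportional odds models, and multinomial logistic models with distinct slopes, the levels being listed by slope.

The sign condition in Assumption 2 holds if $U$ is scalar, $P(A=a\mid U)>0$, and both $P(Z=z\mid U=u,A=a)$ and $P(W=w\mid U=u)$ are $\mathrm{STP}_k$. The link functions, their coefficients and the law of $U$ may all be unknown.

### 2.2 A representation by categorical confounders

For a tuple $S$ of distinct points, define the *local bridges* $h_S$ and $q_S$ by
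$$
G_S^\top h_S=m_S,\qquad F_S^\top q_S=\mathbf 1 .
$$
They are the exact bridge functions of a population in which $U$ takes only the values in $S$.

**Theorem 1.** *Under Assumptions 1 and 2, $K$ is invertible and*
$$
\mu(dS)=\frac{\det F_S\,\det G_S}{k!\,\det K}\;\nu(du_1)\cdots\nu(du_k)
$$
*is a probability measure. Moreover,*
$$
h=E_\mu h_S,\qquad q=E_\mu q_S,\qquad E_\mu\big[(h_S-h)(q_S-q)^\top\big]=(\theta-\psi)\,K^{-1}. \tag{1}
$$
*Conversely, suppose that $\det F_S\det G_S$ is nonzero on all tuples of distinct points but takes both signs. Then there are $k+1$ points and a regression $m$ on them such that $\|h\|$ is unbounded over the laws $\nu$ on these points, although the local bridges stay fixed.*

Thus bias arises only if both local bridges vary. The first identity in (1) also gives a bound that does not involve the strength of $Z$.

**Corollary 1.** *Under Assumptions 1 and 2,*
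$$
|\theta-\psi|\le P(A\ne a)\,\sup_{S,u}\,|m(u)-g(u)^\top h_S| .
$$

## 3 Direction and size of the bias

Shi et al. (2020) propose to coarsen the controls in several ways and pool the results. When $U$ has too many levels the coarsenings have different limits, and their differences carry information about the bias.

Merge levels $i$ and $i+1$ of $Z$, and levels $j$ and $j+1$ of $W$. Write $\bar Z,\bar W,\bar K,\bar\psi$ for the resulting $(k-1)$-level quantities. Suppose that $\bar K$ is invertible, as it is for $\mathrm{STP}_k$ controls. Define
$$
R_S=h_{S,j+1}-h_{S,j},\qquad Q_S=q_{S,i+1}-q_{S,i},\qquad \rho=(-1)^{i+j}\frac{\det K}{\det\bar K}.
$$
For binary controls, $\bar\psi=E[Y\mid A=a]$ is the unadjusted mean and
$$
R_S=\frac{m(u_2)-m(u_1)}{P(W=2\mid u_2)-P(W=2\mid u_1)} .
$$
This is the effect of $U$ on $Y$ relative to its effect on $W$. Its average under $\mu$ is the scaling factor $R(a,x)$ of Shi et al. (2020). Likewise, $Q_S$ is the effect of $U$ on $1/P(A=a\mid U)$ relative to its effect on $Z$ in arm $a$.

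**Lemma 1.** *Under Assumptions 1 and 2, with $\bar K$ invertible,*
$$
\theta-\bar\psi=\rho\,E_\mu[R_SQ_S],\qquad \psi-\bar\psi=\rho\,E_\mu[R_S]\,E_\mu[Q_S].
$$

For $1<\Gamma<\infty$, we say that a function has *spread below $\Gamma$* if all its values lie strictly between $\kappa$ and $\Gamma\kappa$ for some $\kappa\neq0$. Spread below $\infty$ means only that it has a constant strict sign.

**Theorem 2.** *Under the conditions of Lemma 1, suppose that $R_S$ and $Q_S$ have spreads below $\Gamma_R$ and $\Gamma_Q$. Then the ratio $(\theta-\bar\psi)/(\psi-\bar\psi)$ is positive, and*
$$
\frac1B\le\frac{\theta-\bar\psi}{\psi-\bar\psi}\le B,\qquad
B=\left(\frac{1+\sqrt{\Gamma_R\Gamma_Q}}{\sqrt{\Gamma_R}+\sqrt{\Gamma_Q}}\right)^{2}, \tag{2}
$$
*where $B$ is defined by its limit if a spread is infinite. For every $k,i,j,\Gamma_R,\Gamma_Q$, neither constant in (2) can be improved. This remains so if $U$ has $k+1$ levels and both controls are $\mathrm{STP}_k$.*

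The factor $B$ plays the same role for an insufficient number of levels as the bounding factor of Ding and VanderWeele (2016) does for an omitted confounder. It tends to one if either spread does. It equals $9/8$ when both spreads are $2$, and $25/16$ when both are $4$.

If $B<2$, then $\psi$ is closer to $\theta$ than $\bar\psi$ is. If $B>2$, this can fail. For binary controls and equal spreads, the threshold for guaranteed bias reduction within a stratum and arm is therefore $3+2\sqrt2\approx5.8$.

With both spreads infinite, Theorem 2 still says that $\theta$ and $\psi$ lie on the same side of $\bar\psi$. This gives a bracket that requires no sensitivity parameter.

**Corollary 2.** *Under Assumptions 1 and 2, consider two coarsenings, each with $\bar K$ invertible and with $R_S$ and $Q_S$ of constant strict sign. If their functionals satisfy $\bar\psi<\psi<\bar\psi'$, then $\bar\psi<\theta<\bar\psi'$.*

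## 4 Sharp bounds

The constant in Theorem 2 is optimal over all laws, but it need not be attained at a given observed law. We now find the identified set at a given law. We allow $J\ge k$ and replace the restriction on $Q_S$ by a qualitative condition on the $N=2J$ values of $(Z,A)$, which we call cells.

**Assumption 3 (Ordered exposure).** $U$ is scalar and is not concentrated on fewer than $k$ points. The kernel $P(W=w\mid U=u)$ is $\mathrm{STP}_k$. For some unknown listing $s=1,\dots,N$ of the cells, $P(\text{cell } s\mid U=u)$ is $\mathrm{STP}_k$.

The last condition holds in every multinomial logistic model for $(Z,A)$ with distinct slopes in $U$. A multivariate confounder can be replaced by a scalar index in Assumption 1 if it acts only through that index on $(Z,A)$, or on $(W,Y(0),Y(1))$.

List the cells in increasing order of $E[W\mid\text{cell}]$. Let $p_s$ be the probability of cell $s$, and let $V$ be the observed $N\times k$ matrix with $V_{sw}=P(W=w\mid\text{cell }s)$. For a set $I$ of $k$ cells, $V_I$ and $y_I$ denote the corresponding rows of $V$ and entries of $y\in\mathbb R^N$.

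**Theorem 3.** *Let $Y$ be binary, and let the observed law give positive probability to every value of $(Z,A,W,Y)$. Let $\mathcal H_0,\mathcal H_1\subseteq\mathbb R^k$ be open convex sets. Consider all models that generate the observed law, satisfy Assumptions 1 and 3, and have every local outcome bridge of arm $a$ in $\mathcal H_a$.*

*If $V$ is not $\mathrm{STP}_k$, there is no such model. Otherwise the set of values of $(E[Y(0)],E[Y(1)])$ over these models is exactly $\Theta_0\times\Theta_1$, where*
$$
\Theta_a=\Big\{p^\top y:\ y\in(0,1)^N,\ \ y_s=E[Y\mid\text{cell }s]\text{ for the cells of arm }a,\ \ V_I^{-1}y_I\in\mathcal H_a\text{ for all }I\Big\}.
$$
*Each value is attained with a confounder having $2J$ levels and a multinomial logistic model for $(Z,A)$.*

An optimization over an unknown law and unknown measurement kernels thus reduces to a finite-dimensional convex problem. It is a linear program when $\mathcal H_a$ is polyhedral. The identified set for the effect in the stratum is $\Theta_1-\Theta_0$. With finitely many strata, the identified set for $\Delta$ is the weighted sum of these intervals.

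Taking $\mathcal H_a=\mathbb R^k$ shows that, for these observed laws, total positivity of $V$ is the only testable implication of Assumptions 1 and 3. It also shows that some restriction on the outcome is needed, since the no-assumption bounds are otherwise unimproved.

For the spread restriction with $J=k$ there is a closed form. Let $\gamma=e_{j+1}-e_j$ and $d_I(y)=\gamma^\top V_I^{-1}y_I$. Write $d_l$ for $d_I$ with $I=\{l,\dots,l+k-1\}$, where $l=1,\dots,k+1$. Let $T$ be the set of cells in arm $a$. We show in the Appendix that there are unique $\pi,\omega\in\mathbb R^{k+1}$, depending only on $(p,V)$ and $T$, such that for all $y$,
$$
d_T(y)=\sum_l\pi_l\,d_l(y),\qquad p^\top y-c^\top V_T^{-1}y_T=\sum_l\omega_l\,d_l(y). \tag{3}
$$
They satisfy $\pi_l\ge0$, $\sum_l\pi_l=1$ and $\sum_l\omega_l=0$.

**Corollary 3.** *Suppose that Assumptions 1 and 3 hold with $J=k$, and that $R_S$ has spread below $\Gamma<\infty$. Put $R=h_{j+1}-h_j$, and for $\mathcal L\subseteq\{1,\dots,k+1\}$ put*
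$$
\theta_{\mathcal L}=\psi+R\;\frac{(\Gamma-1)\sum_{l\in\mathcal L}\omega_l}{1+(\Gamma-1)\sum_{l\in\mathcal L}\pi_l}.
$$
*Then $\min_{\mathcal L}\theta_{\mathcal L}\le\theta\le\max_{\mathcal L}\theta_{\mathcal L}$.*

*Let $y^{\mathcal L}$ be the vector that agrees with the observed means on $T$ and has $d_l(y^{\mathcal L})$ proportional to $1+(\Gamma-1)\mathbb 1(l\in\mathcal L)$. Suppose that the observed law is as in Theorem 3, that $Vh\in(0,1)^N$, and that $y^{\mathcal L}\in[0,1]^N$ for a minimizing and a maximizing $\mathcal L$. Then every interior point of the interval is attained.*

If $Vh\in(0,1)^N$, the last condition holds for all $\Gamma$ close enough to one. When it fails, Theorem 3 still gives the sharp set. As $\Gamma\downarrow1$, the interval shrinks to the functional of Shi et al. (2020).

**Remark 2.** Additional levels of $Z$ are redundant for identification when $U$ has $k$ levels, but they help here. Let $W$ be binary and assume only that $m$ is strictly increasing, so that $\mathcal H_a=\{x:x_2>x_1\}$. Then $\Theta_a$ is generated by the increasing vectors $y$. Each unknown $y_s$ is confined to a gap between neighboring known values, or between a known value and $0$ or $1$, and these gaps have total length one. Hence the length of $\Theta_a$ is at most the largest probability of a run of consecutive cells outside arm $a$. This case resembles the monotone instrument bounds of Manski and Pepper (2000), with the order learned from $W$. It is also a discrete counterpart of the control function argument of Nagasawa (2018).

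## 5 Semiparametric inference with one spare level

We now restore the covariates, whose law is unrestricted. Suppose that the analyst believes $U$ to have $k-1$ levels and has $k$-level controls. Coarsen both at the same position $i=j$.

**Assumption 4.** For both arms and almost every $x$: (i) $\det F_S\det G_S>0$ for all tuples $S$ of distinct points; (ii) $\det\bar K\ge\eta$ for a constant $\eta>0$; (iii) $|R_SQ_S|\le M$ for all such tuples, with $M$ known.

Parts (i) and (iii) are vacuous in a stratum where $U$ takes only $k-1$ values. Part (ii) requires at least that many values.

For each arm, let $\bar h_a(\bar W,X)$ and $\bar q_a(\bar Z,X)$ be the fitted bridges of the coarsened controls. Put $W^+=\mathbb 1(W=j+1)$ and $Z^+=\mathbb 1(Z=j+1)$, and define $h^\circ_a$ and $q^\circ_a$ by
$$
E[W^+-h_a^\circ(\bar W,X)\mid \bar Z,A=a,X]=0,\qquad E[Z^+-q_a^\circ(\bar Z,X)\mid \bar W,A=a,X]=0 .
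$$
These four functions involve only the inverse of $\bar K$, so they remain bounded when $K$ is singular. Define the scores
$$
\phi_a=\bar h_a+\mathbb 1(A=a)\,\bar q_a\,(Y-\bar h_a),\qquad
\chi_a=\mathbb 1(A=a)\,(Z^+-q_a^\circ)\,(W^+-h_a^\circ),
$$
and put $\phi=\phi_1-\phi_0$ and $\chi=\chi_1+\chi_0$. The score $\phi$ is the doubly robust score of Cui et al. (2024). The mean of $\chi_a$ is likewise unchanged if one of $h_a^\circ$ and $q_a^\circ$ is misspecified.

Given $n$ independent observations, compute $\hat\phi$ and $\hat\chi$ by cross-fitting with a fixed number of equal folds (Chernozhukov et al., 2018). Write $\mathbb P_n$ for the sample mean. Let $\hat\sigma_\pm$ and $\hat\sigma_\chi$ be the sample standard deviations of $\hat\phi\pm M\hat\chi$ and $\hat\chi$, and let
$$
\mathcal C_n=\Big[\,\mathbb P_n(\hat\phi-M\hat\chi)-z_{1-\alpha/2}\frac{\hat\sigma_-}{\sqrt n},\ \ \mathbb P_n(\hat\phi+M\hat\chi)+z_{1-\alpha/2}\frac{\hat\sigma_+}{\sqrt n}\,\Big].
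$$
We regard each nuisance function as a $(k-1)$-vector depending on $X$, and measure its error in $L^2(P_X)$.

**Theorem 4.** *Consider a class of laws satisfying Assumptions 1 and 4, on which the variances of $\chi$ and $\phi\pm M\chi$ are bounded away from zero. Suppose that, uniformly over the class, the nuisance estimators are bounded and consistent, and the products of errors within the pairs $(\bar h_a,\bar q_a)$ and $(h_a^\circ,q_a^\circ)$ are $o_p(n^{-1/2})$. Then:*

*(a) $E\chi\ge0$, with equality if and only if $U$ given $X=x$ is concentrated on $k-1$ points for almost every $x$.*

*(b) The test that rejects when $\sqrt n\,\mathbb P_n\hat\chi>z_{1-\alpha}\hat\sigma_\chi$ has asymptotic level $\alpha$ for this hypothesis. Its power tends to one along every sequence of laws in the class with $\sqrt n\,E\chi\to\infty$.*

*(c) $|\Delta-E\phi|\le M\,E\chi$. The interval $\mathcal C_n$ covers $\Delta$ with asymptotic probability at least $1-\alpha$, uniformly over the class, and its length is $2M\,E\chi+O_p(n^{-1/2})$.*

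*Parts (a) and (b) do not use Assumption 4(iii).*

Shi et al. (2020) note that, if their rank assumption holds, the observed rank reveals the number of levels of $U$. Part (a) shows that under concordance the assumed number can itself be checked. Because $\det K$ has the same sign in all strata, averaging over $X$ causes no cancellation, and one root-$n$ statistic tests the rank in all strata together.

Part (c) shows that a small value of this statistic certifies a small bias. In general moment models with a symmetric bound on misspecification, a specification test cannot substantially shorten a valid interval (Armstrong and Kolesár, 2021). Here it can, because of the sign condition.

## 6 Illustrations

### 6.1 A logistic model with a shared random intercept

The following model has no outcome bridge when $U$ is continuous, yet its local outcome bridges have finite spread.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, that $P(W>l\mid U=u)=\operatorname{expit}(u-t_l)$ with $t_1<\dots<t_{k-1}$, and that $m(u)=\operatorname{expit}(u-t)$ with $t\notin\{t_1,\dots,t_{k-1}\}$. Then:*

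*(a) no linear combination of $g_1,\dots,g_k$ equals $m$ at more than $k$ points;*

*(b) $R_S$ has spread below $e^{k|t-t_j|}$, and is positive if no other cut point lies between $t$ and $t_j$;*

*(c) $|\theta-\psi|\le P(A\neq a)\prod_{l=1}^{k-1}\big(e^{|t-t_l|}-1\big)$.*

These bounds depend neither on the law of $U$ nor on the strength of $Z$.

Suppose also that $Z$ is $\mathrm{STP}_k$ in arm $a$, that $Q_S$ has a constant strict sign, and that $t_j<t<t_{j+1}$. Consider the two coarsenings that remove $t_j$ and $t_{j+1}$, with the same coarsening of $Z$. Both have $R_S>0$, and their values of $\rho$ have opposite signs. By Lemma 1 and Corollary 2, they bracket $\theta$.

### 6.2 Binary negative controls

Let $J=k=2$ and $a=1$, and write $v_s=P(W=2\mid\text{cell }s)$. Suppose that the treated cells are the top two, so that $T=\{3,4\}$. Put $H=p_1(v_3-v_1)+p_2(v_3-v_2)$. Here $d_l$ is the slope of $y$ against $v$ between cells $l$ and $l+1$. Hence $\pi=(0,0,1)$, $\omega_3=H$, and $\omega_1,\omega_2<0$. For $R>0$, Corollary 3 gives
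$$
\psi-(\Gamma-1)RH\ \le\ \theta\ \le\ \psi+(1-1/\Gamma)RH .
$$
For example, take equally likely cells, $v=(0.2,0.3,0.4,0.6)$, and treated outcome means $0.3$ and $0.4$. The unadjusted mean is $0.35$ and $\psi=0.2875$. If the effect of $U$ on $Y$, relative to its effect on $W$, varies by less than a factor of two, the sharp bounds are $0.25$ and $0.30625$. The no-assumption bounds are $0.175$ and $0.675$.

## 7 Final remarks

Categorical negative controls remain informative about a confounder with arbitrarily many levels, provided that they order it consistently and that the local bridges are restricted. The assumption of exactly $k$ levels can then be replaced by a sensitivity analysis, and with a spare level it can be tested.

The results have limits. Concordance is most plausible when confounding is effectively one-dimensional. The spreads and the constant $M$ must be supplied by the analyst. Exact sharpness is proved for binary outcomes under Assumption 1, and further independences, such as $Y\perp\!\!\!\perp W\mid(U,A,X)$, could narrow the bounds. We have also not developed inference for the endpoints in Theorem 3 with continuous covariates, since they are not smooth functionals in general.

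## Appendix

We use Andréief's identity, also called the basic composition formula (Karlin, 1968). For bounded measurable functions $\varphi,\zeta$ with values in $\mathbb R^r$,
$$
\det\int\varphi\zeta^\top d\nu=\frac1{r!}\int\det[\varphi(u_1),\dots,\varphi(u_r)]\,\det[\zeta(u_1),\dots,\zeta(u_r)]\,d\nu^r . \tag{4}
$$
Tuples with a repeated point contribute zero.

### A.1 Proof of Theorem 1 and Corollary 1

Tuples of distinct points have positive $\nu^k$-measure. So (4) with $(\varphi,\zeta)=(f,g)$ shows that $\det K\neq0$ and that $\mu$ is a probability measure.

Fix $\beta,\gamma\in\mathbb R^k$ and apply (4) to $\varphi=f+\beta$ and $\zeta=g+\gamma m$. At a tuple of distinct points the two matrices on the right are
$$
F_S+\beta\mathbf 1^\top=(\mathbb I+\beta q_S^\top)F_S,\qquad G_S+\gamma m_S^\top=(\mathbb I+\gamma h_S^\top)G_S .
$$
The right side of (4) is therefore $\det K\cdot E_\mu[(1+\beta^\top q_S)(1+\gamma^\top h_S)]$. The integrand in (4) is bounded for each $\beta$ and $\gamma$, so $h_S$, $q_S$ and $h_Sq_S^\top$ are $\mu$-integrable.

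Since $Kh=b$, $q^\top K=c^\top$ and $q^\top Kh=\psi$, the matrix on the left side is
$$
K+\beta c^\top+b\gamma^\top+\theta\beta\gamma^\top=(\mathbb I+\beta q^\top)K(\mathbb I+h\gamma^\top)+(\theta-\psi)\beta\gamma^\top .
$$
For small $\beta$ and $\gamma$ we have $(\mathbb I+\beta q^\top)^{-1}\beta=\beta/(1+\beta^\top q)$ and $\gamma^\top(\mathbb I+h\gamma^\top)^{-1}=\gamma^\top/(1+\gamma^\top h)$. The formula for the determinant of a rank-one update then gives
$$
E_\mu[(1+\beta^\top q_S)(1+\gamma^\top h_S)]=(1+\beta^\top q)(1+\gamma^\top h)+(\theta-\psi)\,\gamma^\top K^{-1}\beta .
$$
Comparing the linear and bilinear terms proves (1).

For the converse, note that $\det F_S\det G_S$ depends only on the set of points in $S$. Any two $k$-sets are linked by replacing one point at a time. Hence some $k+1$ points contain two $k$-sets of opposite sign.

By (4), $\det K$ is then a polynomial in the masses of these points that takes both signs on the open simplex. On a segment joining two such laws, it vanishes at some $\nu^*$ and has only finitely many zeros. At $\nu^*$ the linear map $m\mapsto b$ is onto $\mathbb R^k$, so we can choose $m\in(0,1)^{k+1}$ with $b$ outside the range of $K$. If $h$ stayed bounded as $\nu\to\nu^*$ along the segment, a limit point would solve $Kh=b$ at $\nu^*$. This is impossible.

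For Corollary 1, let $e=m-g^\top h$. Then $\theta-\psi=\int e\,d\nu$, while
$$
\int e(u)P(A=a\mid u)\,d\nu=\mathbf 1^\top(b-Kh)=0 .
$$
So $\theta-\psi=\int e(u)P(A\ne a\mid u)\,d\nu$. By (1), $e(u)=E_\mu[m(u)-g(u)^\top h_S]$, and the bound follows. ∎

### A.2 Proof of Lemma 1

Let $\gamma=e_{j+1}-e_j$ and $\beta=e_{i+1}-e_i$. Let $M_W$ be the matrix whose first $k-1$ columns are the indicator vectors of the levels of $\bar W$ and whose last column is $e_{j+1}$. Then $\det M_W=(-1)^{k-j-1}$, and the last row of $M_W^{-1}$ is $\gamma^\top$. Define $M_Z$ in the same way.

The matrix $\tilde K=M_Z^\top KM_W$ has leading block $\bar K$ and determinant $(-1)^{i+j}\det K$. Hence $\rho$ is the Schur complement of $\bar K$ in $\tilde K$. The last diagonal entry of $\tilde K^{-1}$ is therefore $\gamma^\top K^{-1}\beta=1/\rho$.

Consider $x=h-\rho\,(\gamma^\top h)K^{-1}\beta$. It satisfies $\gamma^\top x=0$, so it is a function of $\bar W$. Also $Kx-b$ is a multiple of $\beta$, so it vanishes once rows $i$ and $i+1$ are added together. Thus $x$ is the coarsened outcome bridge, and
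$$
\bar\psi=c^\top x=\psi-\rho\,(\gamma^\top h)(\beta^\top q).
$$
By (1), $\gamma^\top h=E_\mu R_S$, $\beta^\top q=E_\mu Q_S$ and $\theta-\psi=\rho\operatorname{Cov}_\mu(R_S,Q_S)$. Both identities follow. ∎

### A.3 A lemma on consecutive rows

The next lemma is a form of the standard recurrence for generalized divided differences.

**Lemma 2.** *Let $V$ be any $N\times k$ matrix that is $\mathrm{STP}_k$, with $N\geq k$. Define $d_I$ and $d_1,\dots,d_{N-k+1}$ as in Section 4.*

*(i) Each $d_I$ is a convex combination of $d_1,\dots,d_{N-k+1}$.*

*(ii) The map $y\mapsto(d_l(y))_l$ is onto $\mathbb R^{N-k+1}$, and its kernel is $\{Vx:\gamma^\top x=0\}$.*

*Proof.* Let $\bar V$ be $V$ with columns $j$ and $j+1$ added together. It is $\mathrm{STP}_{k-1}$. By Cramer's rule,
$$
d_I(y)=\frac{\det[\bar V_I,\ y_I]}{\det V_I\,\det M_W}.
$$
So the coefficient of each entry of $y_I$ is nonzero, with a sign that depends only on its position within $I$.

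(i) Suppose that $I$ is not consecutive, and adjoin a missing index between its extremes. From the enlarged set, form $I'$ by deleting the largest index and $I''$ by deleting the smallest. As functionals of these $k+1$ coordinates, $d_I$, $d_{I'}$ and $d_{I''}$ all vanish on the $(k-1)$-dimensional column space of $\bar V$. The last two are linearly independent, so $d_I=\lambda'd_{I'}+\lambda''d_{I''}$.

Comparing coefficients at the smallest index gives $\lambda'>0$, and at the largest index gives $\lambda''>0$. Evaluating at $Vx$ with $\gamma^\top x=1$ gives $\lambda'+\lambda''=1$. Both $I'$ and $I''$ have a smaller range than $I$, so induction on the range proves (i).

(ii) Suppose that all $d_l(y)$ vanish. For two successive blocks of rows, the vectors $V_I^{-1}y_I$ are both functions of $\bar W$ and fit the same values on $k-1$ common rows. They are equal, because the minors of $\bar V$ of size $k-1$ are nonzero. Hence $y=Vx$ with $\gamma^\top x=0$. The reverse inclusion is clear. The kernel has dimension $k-1$, so the map is onto. ∎

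### A.4 Proof of Theorem 2

By Lemma 1, the ratio is $E_\mu[R_SQ_S]/(E_\mu R_S\,E_\mu Q_S)$. It is positive and is unchanged by rescaling either variable. If only one spread is finite, the ratio compares two weighted means of the variable with finite spread, and (2) follows.

If both spreads are finite, we may assume that $R_S\in[1,\Gamma_R]$ and $Q_S\in[1,\Gamma_Q]$. Then (2) is Karamata's inequality, which we prove in order to identify the extremal laws.

Replace the two variables by variables with values in $\{1,\Gamma_R\}$ and $\{1,\Gamma_Q\}$ that are independent given $S$ and have conditional means $R_S$ and $Q_S$. This leaves the ratio unchanged. Let $r$ and $r'$ be the probabilities of the upper values, with $r\le r'$ by symmetry. The ratio is at most
$$
1+\frac{(\Gamma_R-1)(\Gamma_Q-1)\,r(1-r')}{\{1+(\Gamma_R-1)r\}\{1+(\Gamma_Q-1)r'\}} .
$$
This expression increases in $r$, so we may take $r=r'$. With $o=r/(1-r)$ it becomes
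$$
1+\frac{(\Gamma_R-1)(\Gamma_Q-1)}{o^{-1}+\Gamma_R+\Gamma_Q+\Gamma_R\Gamma_Q\,o}.
$$
The maximum is $B$, at $o=(\Gamma_R\Gamma_Q)^{-1/2}$. Applying this upper bound to $(1/R_S,Q_S)$ under the law proportional to $R_S\,d\mu$ gives the lower bound. In both cases equality is attained by a joint law on two points.

For sharpness, take points $u_0<\dots<u_k$ and any $\mathrm{STP}_k$ kernels for $W$ given $U$ and for $Z$ given $(U,A=a)$. Let $S_r$ be the set omitting $u_r$.

By Lemma 2, we can choose $m$ to give $(R_{S_0},R_{S_k})$ any prescribed values, and the other $R_{S_r}$ then lie between them. Multiplying $m$ by a small positive number and adding $1/2$ places it in $(0,1)$ and only rescales $R_S$. Next, $q_S$ solves
$$
\sum_zq_{S,z}\,P(Z=z\mid u,A=a)=1/P(A=a\mid u),\qquad u\in S .
$$
So we can prescribe $(Q_{S_0},Q_{S_k})$ up to scale in the same way, by choosing $1/P(A=a\mid u)$ close to $2$.

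With these choices fixed, the $\mu$-mass of the set $S_r$ is proportional to $C_r/\nu(\{u_r\})$, where $C_r>0$ does not depend on $\nu$. Let $\nu(\{u_0\})$ and $\nu(\{u_k\})$ tend to zero in a fixed ratio, keeping the other masses bounded below. By choice of this ratio, $\mu$ tends to any prescribed nondegenerate law on $\{S_0,S_k\}$.

The ratio in (2) can thus approach its value under any two-point law with spreads below $\Gamma_R$ and $\Gamma_Q$. These values have supremum $B$ and infimum $1/B$. Infinite spreads follow by taking limits. ∎

Corollary 2 follows from the positivity of the ratio, applied to each coarsening.

### A.5 Proof of Theorem 3

*Necessity.* Take a model in the stated class, and list the cells as in Assumption 3. We have $p_sV_{sw}=\int P(\text{cell }s\mid u)\,g_w(u)\,d\nu$. By (4), $V$ is $\mathrm{STP}_k$. Its rows therefore increase strictly in the likelihood ratio order, so this listing is the listing by $E[W\mid\text{cell}]$.

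Let $y_s=E[Y(a)\mid\text{cell }s]=E[m(U)\mid\text{cell }s]$. Then $E[Y(a)]=p^\top y$, and $y_s$ is the observed mean for cells in arm $a$. The laws of $U$ in the different cells have the same null sets, and the observed means lie in $(0,1)$. Hence $y\in(0,1)^N$.

For a set $I$ of $k$ cells, replace $f$ by the vector $(P(\text{cell }s\mid u))_{s\in I}$. This vector is bounded and concordant with $g$, which is all that the proof of (1) uses. The corresponding $K$ and $b$ are $\operatorname{diag}(p_I)V_I$ and $\operatorname{diag}(p_I)y_I$. So $V_I^{-1}y_I$ is the mean of $h_S$ under a probability measure. By the separating hyperplane theorem, the mean of a random vector in an open convex set lies in that set. Thus $V_I^{-1}y_I\in\mathcal H_a$.

*Sufficiency.* Suppose that $V$ is $\mathrm{STP}_k$, and take $y^0$ and $y^1$ as in the definitions of $\Theta_0$ and $\Theta_1$. Let $P^a$ be the matrix whose row $s$ is the following law on $\{1,\dots,k\}\times\{0,1\}$. If cell $s$ is in arm $a$, it is the observed law of $(W,Y)$ in that cell. Otherwise it is the product of row $s$ of $V$ and the Bernoulli law with mean $y^a_s$. All entries of $P^a$ are positive.

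For $0<\varepsilon<1$, let $\Lambda$ be the $N\times N$ matrix with $\Lambda_{su}\propto\varepsilon^{(s-u)^2}$ and rows summing to one. Then $\Lambda\to\mathbb I$ as $\varepsilon\to0$. Let $U\in\{1,\dots,N\}$, with $P(\text{cell }s,U=u)=p_s\Lambda_{su}$. The law of the cell given $U=u$ is multinomial logistic with slopes $2s\log(1/\varepsilon)$, and so it is $\mathrm{STP}_k$.

For small $\varepsilon$, the rows of $\Lambda^{-1}P^a$ are positive and sum to one. Their $W$-margins are the rows of $\Lambda^{-1}V$ for both values of $a$. We can therefore generate $(W,Y(0),Y(1))$ given $U=u$, independently of the cell, so that $(W,Y(a))$ follows row $u$ of $\Lambda^{-1}P^a$. To do so, draw $W$ first and then draw each $Y(a)$ given $(W,U)$. Set $Y=Y(A)$.

Assumption 1 holds by construction. The law of $(W,Y(a))$ in cell $s$ is row $s$ of $P^a$. So the model generates the observed law, and $E[Y(a)]=p^\top y^a$.

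Finally, as $\varepsilon\to0$, the kernel $\Lambda^{-1}V$ of $W$ tends to $V$ and the regression $\Lambda^{-1}y^a$ tends to $y^a$. The finitely many local bridges therefore tend to the vectors $V_I^{-1}y_I^a$. Both $\mathrm{STP}_k$ and membership in $\mathcal H_a$ are open conditions, so they hold for small $\varepsilon$. ∎

### A.6 Proof of Corollary 3

Since $c=V^\top p$, both left sides in (3) vanish on the kernel described in Lemma 2(ii). This gives the existence and uniqueness of $\pi$ and $\omega$. By Lemma 2(i), $\pi$ is a probability vector. Evaluating (3) at $Vx$ with $\gamma^\top x=1$ gives $\sum_l\omega_l=0$.

Let $y$ be the true vector of cell means of $Y(a)$. As in A.5, each $d_l(y)$ is a mean of $R_S$, and this step does not need $Y$ to be binary. So all $d_l(y)$ lie between $\kappa$ and $\Gamma\kappa$. Also $V_T^{-1}y_T=h$, and hence $d_T(y)=R$. By (3),
$$
\theta-\psi=R\,\frac{\sum_l\omega_ld_l(y)}{\sum_l\pi_ld_l(y)} .
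$$
The fraction is unchanged by dividing all $d_l(y)$ by $\kappa$. On $[1,\Gamma]^{k+1}$ it is linear-fractional with a positive denominator, so its extremes occur at vertices. The vertices give the values $\theta_{\mathcal L}$.

To construct $y^{\mathcal L}$, use Lemma 2(ii) to choose a vector with the prescribed $d_l$, scaled so that $d_T=R$. Then add the unique element of the kernel that matches the observed means on $T$. This vector satisfies $p^\top y^{\mathcal L}=\theta_{\mathcal L}$, and it tends to $Vh$ as $\Gamma\downarrow1$.

For $0\le\lambda<1$, the vector $(1-\lambda)Vh+\lambda y^{\mathcal L}$ matches the data. For the extremal sets $\mathcal L$ it lies in $(0,1)^N$. Its values $d_l$ have the same sign, and the ratio of any two is less than $\Gamma$. By Lemma 2(i), all its values $d_I$ lie strictly between some $\kappa$ and $\Gamma\kappa$. Apply Theorem 3 with $\mathcal H_a$ equal to the corresponding open slab. This attains $(1-\lambda)\psi+\lambda\theta_{\mathcal L}$, and these values cover the interior of the interval. ∎

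### A.7 Proof of Theorem 4

The conditional mean $E[\chi_a\mid X]$ is the Schur complement in A.2, so it equals $\rho_a(X)=\det K/\det\bar K$. This does not require $K$ to be invertible. By (4) and Assumption 4(i), $\det K\ge0$, with equality exactly when $U$ is concentrated on fewer than $k$ points in the stratum. This proves (a).

Also $E[\phi_a\mid X]=\bar\psi_a(X)$. Where $\det K>0$, Lemma 1 gives $|\theta_a-\bar\psi_a|\le M\rho_a$. Where $\det K=0$, the confounder has $k-1$ levels and $\bar K$ is invertible, so $\theta_a=\bar\psi_a$. Integrating gives $|\Delta-E\phi|\le M\,E\chi$.

For any fixed candidate functions $h'$ and $q'$, the defining equations of the nuisance functions give
$$
E[\phi_a(h',q')-\phi_a\mid X]=-(q'-\bar q_a)^\top\bar K\,(h'-\bar h_a),
$$
$$
E[\chi_a(h',q')-\chi_a\mid X]=(q'-q_a^\circ)^\top\bar K\,(h'-h_a^\circ).
$$
Condition on the training data for a fold. Since $\|\bar K\|\le1$, the Cauchy–Schwarz inequality shows that the mean error of each estimated score is $o_p(n^{-1/2})$. Its mean squared error is $o_p(1)$, by boundedness and consistency. Chebyshev's inequality then gives
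$$
\mathbb P_n\hat\phi=\mathbb P_n\phi+o_p(n^{-1/2}),\qquad \mathbb P_n\hat\chi=\mathbb P_n\chi+o_p(n^{-1/2}),
$$
and the sample variances are consistent. All these statements are uniform over the class.

By Assumption 4(ii) the true scores are uniformly bounded. The Berry–Esseen theorem then shows that the centered and studentized means of $\hat\chi$ and $\hat\phi\pm M\hat\chi$ are uniformly asymptotically standard normal. This proves (b) and the statement on length.

Since $E(\phi-M\chi)\le\Delta\le E(\phi+M\chi)$, each endpoint of $\mathcal C_n$ falls on the wrong side of $\Delta$ with probability at most $\alpha/2+o(1)$. This proves the coverage statement. ∎

### A.8 Proof of Proposition 1

Put $\xi=e^u$, $\xi_r=e^{u_r}$, $\tau=e^t$ and $\tau_l=e^{t_l}$. The interpolation error is
$$
e_S=m-g^\top h_S=\frac{\xi}{\xi+\tau}-h_{S,1}-\sum_{l=1}^{k-1}(h_{S,l+1}-h_{S,l})\frac{\xi}{\xi+\tau_l}.
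$$
Over the common denominator, its numerator has degree at most $k$ and vanishes at $\xi_1,\dots,\xi_k$. Its residue at $\xi=-\tau$ is $-\tau$. These facts determine it:
$$
e_S=-\frac{\tau}{\xi+\tau}\,\prod_{l=1}^{k-1}\frac{\tau_l-\tau}{\xi+\tau_l}\,\prod_{r=1}^k\frac{\xi_r-\xi}{\xi_r+\tau}.
$$
It has exactly $k$ zeros, which proves (a).

The residue at $\xi=-\tau_j$ equals $\tau_jR_S$, so
$$
R_S=\frac{\tau}{\tau_j}\,\prod_{l\ne j}\frac{\tau_l-\tau}{\tau_l-\tau_j}\,\prod_{r=1}^k\frac{\xi_r+\tau_j}{\xi_r+\tau}.
$$
Each factor of the last product lies strictly between $1$ and $\tau_j/\tau$. The middle product is positive when no $\tau_l$ lies between $\tau$ and $\tau_j$. This proves (b).

Finally, $|\xi_r-\xi|/(\xi_r+\tau)\le(\xi+\tau)/\tau$ and $(\xi+\tau)/(\xi+\tau_l)\le\max(1,\tau/\tau_l)$. Hence
$$
|e_S|\le\prod_l\frac{|\tau_l-\tau|}{\min(\tau,\tau_l)}=\prod_l\big(e^{|t-t_l|}-1\big),
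$$
and (c) follows from Corollary 1. ∎

## References

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics*, 12.

Canay, I. A., Santos, A. and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21.

Cobzaru, R., Welsch, R., Finkelstein, S., Ng, K. and Shahn, Z. (2022). Bias formulas for violations of proximal identification assumptions. arXiv:2208.00105.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association*, 119.

Deaner, B. (2021). Many proxy controls. arXiv:2110.03973.

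Dereziński, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research*, 19.

Ding, P. and VanderWeele, T. J. (2016). Sensitivity analysis without assumptions. *Epidemiology*, 27.

Ermakov, S. M. and Zolotukhin, V. G. (1960). Polynomial approximations and the Monte-Carlo method. *Theory of Probability and Its Applications*, 5.

Ghassami, A., Shpitser, I. and Tchetgen Tchetgen, E. (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62.

Jung, Y. (2026). Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051.

Karamata, J. (1948). Sur certaines inégalités relatives aux quotients et à la différence de $\int fg$ et $\int f\int g$. *Publications de l'Institut Mathématique (Beograd)*, 2.

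Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101.

Lipsitch, M., Tchetgen Tchetgen, E. and Cohen, T. (2010). Negative controls: a tool for detecting confounding and bias in observational studies. *Epidemiology*, 21.

Manski, C. F. and Pepper, J. V. (2000). Monotone instrumental variables: with an application to the returns to schooling. *Econometrica*, 68.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105.

Nagasawa, K. (2018). Treatment effect estimation with noisy conditioning variables. arXiv:1811.00667.

Ogburn, E. L. and VanderWeele, T. J. (2013). Bias attenuation results for nondifferentially mismeasured ordinal and coarsened confounders. *Biometrika*, 100.

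Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Shi, X., Miao, W., Nelson, J. C. and Tchetgen Tchetgen, E. J. (2020). Multiply robust causal inference with double negative control adjustment for categorical unmeasured confounding. *Journal of the Royal Statistical Society, Series B*, 82. arXiv:1808.04906.

Vlassis, N. et al. (2020). On proximal causal learning with many hidden confounders. arXiv:2012.06725.

Wang, P., Huang, Q., Huang, J. and Zhou, Y. (2026). Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.
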